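# NONEXISTENCE OF OPTIMAL CONTROLS FOR WAVE EQUATIONS WITH NONLINEAR DAMPING

Claude

*Autonomous unpublished manuscript*

**Summary.** We show that convex distributed control problems for the wave equation with monotone damping can fail to have a solution, for suitable data. For unconstrained quadratic tracking with a small control weight, this happens in one space dimension for every smooth non-affine damping law. It also happens in every dimension for Lipschitz laws in which a flat piece meets a linear piece of maximal slope, such as $r^+$ and the Yosida approximations of dry friction. For pure tracking with bounded controls, it happens in every dimension for every maximal monotone graph, with $0$ in its domain, which is not a straight line.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain and $Q=(0,T)\times\Omega$. We are concerned with the state equation

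$$y_{tt}-\Delta y+\beta(y_t)\ni f+u\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\quad y_t(0)=v_0,\tag{1.1}$$

where $\beta$ is a maximal monotone graph in $\mathbb R\times\mathbb R$ with $0\in D(\beta)$. Two basic control problems are attached to it:

$$\text{minimize }\ \tfrac12\|y-y_d\|^2_{L^2(Q)}+\tfrac\nu2\|u\|^2_{L^2(Q)}\ \text{ over }u\in L^2(Q),\quad \nu>0,\tag{P}$$

$$\text{minimize }\ \|y-y_d\|^2_{L^2(Q)}\ \text{ over }|u|\le M\text{ a.e.}\tag{P'}$$

Tiba [11] derives necessary conditions for such equations, starting from an optimal pair which is assumed to exist. His controls act through an operator with values in $H_0^1(\Omega)$, and this makes the control-to-state map completely continuous. Without that smoothing the direct method breaks down. Still, the cost is convex, the control enters linearly and the equation is dissipative, so one may hope to recover existence by another argument. We prove that this is impossible, in the following three senses.

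- If $N=1$ and $\beta\in C^\infty(\mathbb R)$, with no growth condition, then (P) is solvable for all data and all $\nu$ **if and only if $\beta$ is affine** (Theorem 5.2).
- For every $N$, problem (P) has no solution for small $\nu$ and suitable data if $\beta$ is Lipschitz and has a corner joining a flat piece to a linear piece of maximal slope (Theorem 6.3).
- For every $N$ and every $\beta$, problem (P′) is solvable for all data and all $M>0$ **if and only if the graph of $\beta$ is a straight line** (Theorem 4.1).

The source $f$ is one of the data which we choose; equivalently, the control cost is centred at a prescribed control. We do not settle (P) for multivalued graphs, nor for general smooth laws when $N\ge2$.

Existence theorems for nonlinear second order equations can be found in Ahmed–Kerbal [1] and Kunisch–Meinlschmidt [7], in settings where compactness is available for the nonlinear term. Christof–Hafemeyer [4] prove nonuniqueness for tracking problems whose state map is non-affine and weakly continuous. We borrow their use of Chebyshev sets in one step of Lemma 5.1.

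It is well known that oscillations travel along characteristics and destroy weak continuity (Tartar [10], Joly–Métivier–Rauch [6]). Lemma 3.1 is an elementary instance of this, and the result for (P′) follows from it quickly.

For (P) much more is needed. As in the examples of Bolza and Young [13], an oscillating sequence must be shown to beat every control. The tracking term penalizes an oscillation of frequency $n$ only by $O(n^{-2})$, so every larger gain at finite frequency has to be excluded. On the string we do this through control problems along characteristics, an idea familiar from the variational maximum principle of Srochko [9]. In higher dimensions we combine the S-procedure of Yakubovich [12] with a singular multiplier adapted to a beam of rays.

Section 2 collects facts about (1.1). Section 3 constructs the oscillating controls and gives a criterion for nonexistence. Sections 4, 5 and 6 treat variational inequalities, the string, and the quadratic problem in arbitrary dimension.

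We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$. Integrals are over $Q$ unless otherwise indicated, and $r^+=\max(r,0)$. We put

$$x=(x_1,x'),\qquad \sigma=x_1-t,\qquad \partial_\pm=\partial_t\pm\partial_{x_1},\qquad \Box=\partial_t^2-\Delta=\partial_+\partial_--\Delta'.$$

For a function called $z$ we always set

$$P=\partial_+z,\qquad R=\partial_-z,\qquad Z=\nabla' z.$$

Primed variables are absent when $N=1$. Finally, $\mathcal E=C([0,T];H_0^1(\Omega))\cap C^1([0,T];L^2(\Omega))$.

## 2. PRELIMINARIES

We call $y\in\mathcal E$ a *regular solution* with right-hand side $g\in L^2(Q)$ if $g-\Box y\in L^2(Q)$ and $g-\Box y\in\beta(y_t)$ a.e. By monotonicity, the difference $z$ of two regular solutions satisfies

$$\tfrac12\int_\Omega|\nabla_{t,x}z(t)|^2\le\tfrac12\int_\Omega|\nabla_{t,x}z(0)|^2+\int_0^t\!\!\int_\Omega(g-\tilde g)z_t.\tag{2.1}$$

A constant can be moved from $\beta$ to $g$ so that $0\in\beta(0)$. A regular solution then exists whenever $g\in L^2(0,T;H_0^1)$, $y_0\in H^2\cap H_0^1$, and $v_0\in H_0^1$ has values in a compact subset of $D(\beta)$; see [3] and [11, Section 2].

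For general data the solution is defined, as usual, by continuous extension, and (2.1) remains true. If $\beta$ is Lipschitz, all solutions are regular. The solution of (1.1) is denoted by $y(u)$, and the minimal section of $\beta$ by $\beta^0$.

**LEMMA 2.1.** *Let $y\in C^\infty(\overline Q)$ be a solution with right-hand side $g$, and let $y_t$ take its values in a compact subset of $D(\beta)$. Then $\xi=g-\Box y$ belongs to $\beta(y_t)$ a.e. on the set where $y_t\in\operatorname{int}D(\beta)$.*

**PROOF.** Let $\varphi\ge0$ be a test function supported in this open set. For small $\varepsilon>0$, the functions $\tilde y=y\pm\varepsilon\int_0^t\varphi$ are regular solutions with right-hand sides $\Box\tilde y+\beta^0(\tilde y_t)$. Comparing (2.1) with the linear energy identity gives
$$\pm\int\big(\beta^0(y_t\pm\varepsilon\varphi)-\xi\big)\varphi\ge0 .$$
As $\varepsilon\to0$ we obtain $\beta^0(y_t-0)\le\xi\le\beta^0(y_t+0)$. ∎

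The next estimates are known; compare Haraux [5].

**LEMMA 2.2.** *Let $N=1$ and $\beta\in C(\mathbb R)$. The difference $z$ of two solutions with zero initial data satisfies*
$$\sup_t\|\partial_\pm z(t)\|_{L^1(\Omega)}\le2\|g-\tilde g\|_{L^1(Q)},\qquad\|\partial_\pm z\|_\infty\le T\|g-\tilde g\|_\infty .$$
*A solution with zero initial data and bounded right-hand side is regular.*

**PROOF.** Normalize $\beta(0)=0$. By cutting off and mollifying both right-hand sides, we may assume that the solutions are regular. After odd periodic extension, $\partial_+R=\partial_-P=\Box z$.

Let $\eta$ be smooth, even, convex and Lipschitz. Then $\eta'(P)+\eta'(R)$ has the sign of $P+R=2z_t$, so
$$\frac d{dt}\int_\Omega\big(\eta(P)+\eta(R)\big)\le\int_\Omega\big(|\eta'(P)|+|\eta'(R)|\big)|g-\tilde g| .$$
For the first estimate, approximate $\eta(r)=|r|$. For the second, approximate $(|r|-t\|g-\tilde g\|_\infty)^+$, whose time derivative cancels the right-hand side.

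Taking $\tilde g=0$ shows that for bounded $g$ the approximating velocities are uniformly bounded. Hence the limit is regular. ∎

## 3. AN OSCILLATING CONTROL PROCESS

Let $v_1,v_2\in C^\infty(\overline Q)$ vanish near the lateral boundary. Let $\xi_i,u_i\in L^\infty(Q)$ with $\xi_i\in\beta(v_i)$, and let $\theta=\theta(\sigma)$ be smooth with $0\le\theta\le\frac12$. Put $s=v_2-v_1$ and assume

$$s(0,\cdot)=0,\qquad 2\partial_+s+\xi_2-\xi_1=u_2-u_1\quad\text{where }\theta>0.\tag{3.1}$$

A bar denotes the average with weights $1-\theta$ and $\theta$; thus $\bar v=(1-\theta)v_1+\theta v_2$. We define

$$\bar y=\int_0^t\bar v,\qquad f=\Box\bar y+\bar\xi-\bar u,\qquad y_0=0,\qquad v_0=v_1(0),\tag{3.2}$$

$$J_0=\tfrac12\int\big((1-\theta)u_1^2+\theta u_2^2\big).$$

**LEMMA 3.1.** *For the data (3.2) there are controls $u^n$, with $u^n\in\{u_1,u_2\}$ a.e., such that $y(u^n)\to\bar y$ in $L^2(Q)$ and $\frac12\|u^n\|^2\to J_0$.*

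**PROOF.** Let $\theta_n(\sigma)=1$ if the fractional part of $n\sigma$ is less than $\theta(\sigma)$, and $\theta_n(\sigma)=0$ otherwise. Then $\omega_n=\theta_n-\theta$ tends to zero weakly* and vanishes where $\theta=0$. Take $u^n=u_1+\theta_n(u_2-u_1)$. The convergence of the norms is clear.

For smooth $k$ put $I_nk=\int_0^tk(r,x)\,\omega_n(x_1-r)\,dr$. Then $I_nk\to0$ pointwise and boundedly, and
$$\partial_tI_nk=k\omega_n,\qquad\partial_+I_nk=I_n\partial_+k+k(0,x)\omega_n(x_1).$$
Since $s(0)=0$ and $\partial_-=2\partial_t-\partial_+$, we get
$$\Box I_ns=2\omega_n\partial_+s-(\partial_+s)(0,x)\omega_n(x_1)-I_n(\partial_+^2s+\Delta's).$$
Let $\varphi_n\in H_0^1(\Omega)$ solve $-\Delta\varphi_n=(\partial_+s)(0,x)\omega_n(x_1)$. The right-hand side tends weakly to zero in $L^2(\Omega)$, so $\varphi_n\to0$ in $H_0^1(\Omega)$.

The function $\tilde y_n=\bar y+I_ns+\varphi_n\in\mathcal E$ has velocity exactly $v_1+\theta_ns$. By (3.1),
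$$\Box\tilde y_n+\xi_1+\theta_n(\xi_2-\xi_1)=f+u^n+o(1)\quad\text{in }L^2(Q).$$
Thus $\tilde y_n$ is a regular solution with this right-hand side, and (2.1) gives $y(u^n)-\tilde y_n\to0$ in $\mathcal E$. ∎

Suppose that $\beta$ is a continuous function on $\mathbb R$. By Lemma 2.1, the only control whose state is $\bar y$ is then
$$\hat u=\bar u+\beta(\bar v)-\bar\xi .$$

**LEMMA 3.2.** *Let $\beta\in C(\mathbb R)$ and $\frac12\|\hat u\|^2>J_0$. Suppose that for some $q\in L^2(Q)$ and $K>0$,*

$$\tfrac12\|u\|^2+(q,z)+K\|z\|^2\ge J_0\quad\text{for all }u\in L^2(Q),\qquad z=y(u)-\bar y.\tag{3.3}$$

*Then (P), with the data (3.2) and $y_d=\bar y-\nu q$, has no solution for $0<\nu<1/(2K)$.*

**PROOF.** Up to an additive constant, the cost is
$$\tfrac12\|z\|^2+\nu\big(\tfrac12\|u\|^2+(q,z)\big)\ge(\tfrac12-\nu K)\|z\|^2+\nu J_0 .$$
By Lemma 3.1 its infimum is $\nu J_0$. A minimizer must therefore have $z=0$, so it must be $\hat u$. But $\hat u$ costs more than $\nu J_0$. ∎

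**LEMMA 3.3.** *If (P) has no solution on $(0,T)$ and $T'>T$, then $f$ and $y_d$ have square integrable extensions for which (P) has no solution on $(0,T')$.*

**PROOF.** Extend $f$ and a minimizing sequence by zero. The states are bounded in the energy space, so a subsequence converges in $L^2((0,T')\times\Omega)$. Take its limit as $y_d$ for $t>T$. The infimum is unchanged, and a minimizer on $(0,T')$ would restrict to one on $(0,T)$. ∎

## 4. HYPERBOLIC VARIATIONAL INEQUALITIES

If the graph of $\beta$ is a straight line, then $u\mapsto y(u)$ is affine and continuous (constant, for a vertical line). Both (P) and (P′) then have solutions. Assume now that the graph is not a line.

We claim that there are points $(r_1,\eta_1)$ and $(r_2,\eta_2)$ of the graph such that $r_2\in\operatorname{int}D(\beta)$, $\beta(r_2)=\{\eta_2\}$, and their midpoint $(\bar r,\bar\eta)$ is not on the graph.

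Suppose not. If $\beta$ were multivalued at some $r_1$, it would be multivalued at uncountably many points $(r_1+r_2)/2$, which is impossible. So $\beta$ is single valued, its domain is open, and it satisfies Jensen's equation. By maximality its graph is a line. This proves the claim.

Note that $\bar r\in\operatorname{int}D(\beta)$. Changing $y$ into $-y$ if necessary, we assume $\bar\eta<\min\beta(\bar r)$.

Fix $(t_*,x_*)\in Q$ and a cutoff $\vartheta\in C_c^\infty(Q;[0,1])$, with small support, equal to $1$ near this point. Put $\theta=\frac12$ and
$$v_1=\vartheta r_1,\qquad v_2=\vartheta\big(r_2-\tfrac12(\eta_2-\eta_1)(t-t_*)\big).$$
These functions have values in a compact subinterval of $D(\beta)$. Take $\xi_i=\beta^0(v_i)$, except that $\xi_1=\eta_1$ where $\vartheta=1$.

The function $d=2\partial_+s+\xi_2-\xi_1$ is bounded and tends to zero at $(t_*,x_*)$. We set
$$M=1+\|d\|_\infty,\qquad u_1=M-d^+,\qquad u_2=u_1+d .$$
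Then (3.1) holds, $|u_i|\le M$ and $\bar u=M-|d|/2$. By Lemma 3.1, the infimum of (P′) for $y_d=\bar y$ is zero.

If $y(u)=\bar y$ for an admissible $u$, then
$$f+u-\Box\bar y=\bar\xi+u-\bar u\le\bar\xi+|d|/2 .$$
The right-hand side tends to $\bar\eta$ at $(t_*,x_*)$. Near that point it is therefore smaller than $\min\beta(\bar v)$, which contradicts Lemma 2.1. This proves:

**THEOREM 4.1.** *Let $N\ge1$, $T>0$ and $y_0=v_0=0$, and let $\beta$ be maximal monotone with $0\in D(\beta)$. Problem (P′) has a solution for all $M>0$, $f\in L^\infty(Q)$ and $y_d\in C^\infty(\overline Q)$ if and only if the graph of $\beta$ is a straight line.*

**REMARK.** This covers dry friction and the constraint $y_t\ge0$. It also shows that, for every nonlinear graph, the continuity result [11, Theorem 2.2] fails when weak convergence in $L^2(0,T;H^1_0)$ is replaced by weak* convergence in $L^\infty(Q)$.

## 5. THE QUADRATIC PROBLEM FOR THE STRING

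In this section $\Omega=(0,L)$, $T<L$, and $\beta\in C^\infty(\mathbb R)$ is nondecreasing and not affine. The norm of $L^2(0,T)$ is written $|\cdot|_2$.

We begin with a control problem on one characteristic. For $G\in L^2(0,T)$ let $W(G)$ solve
$$2\dot W+\beta(W)=G,\qquad W(0)=0 .$$
By monotonicity, $\|W(G)-W(\tilde G)\|_\infty\le\frac12\|G-\tilde G\|_{L^1}$. The map $W:L^2\to H^1$ is $C^\infty$, and its derivatives are bounded on bounded sets. It takes weakly convergent sequences to uniformly convergent ones.

Two classical results will be used.

- The critical values of a $C^\infty$ Fredholm map from an open subset of a separable Hilbert space into that space form a meagre set (Smale [8]).
- A subset of a Hilbert space whose nearest point map is everywhere defined, single valued and continuous is convex (Asplund [2]).

**LEMMA 5.1.** *There are $g\in C^\infty[0,T]$, $h\in C_c^\infty(0,T)$ and $c>0$ such that*
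$$A(U)=\tfrac12|U|_2^2-\mathcal H(U),\qquad\mathcal H(U)=\int_0^Th\,W(g+U)\,dt,$$
*has exactly two minimizers $U_1,U_2$, and*

$$A(U)-\min A\ge c\min_i|U-U_i|_2^2\quad\text{for all }U\in L^2(0,T).\tag{5.1}$$

**PROOF.** Put $H(G)=W(G)(T/2)$ and $\Phi_{g,\lambda}(G)=\frac12|G-g|_2^2-\lambda H(G)$. The gradient of $H$ vanishes for $t>T/2$, and

$$\nabla H(G)(t)=\tfrac12\exp\Big(-\tfrac12\int_t^{T/2}\beta'(W(G))\Big),\qquad t<T/2.\tag{5.2}$$

Thus $\nabla H$ is a compact map and $\nabla^2H(G)$ is a compact operator. Since $H$ is Lipschitz and weakly sequentially continuous, minimizing sequences of $\Phi_{g,\lambda}$ have strongly convergent subsequences.

At a minimizer, $U=G-g=\lambda\nabla H(G)$. Hence, on $(0,T/2)$,
$$2\dot W=g+U-\beta(W),\qquad2\dot U=\beta'(W)U,\qquad(W,U)(T/2)=(H(G),\lambda/2).$$
By uniqueness for this system,

$$\text{distinct minimizers of }\Phi_{g,\lambda}\text{ have distinct values of }H.\tag{5.3}$$

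*Step 1. For a dense set of $g$, every minimizer of $\Phi_{g,\lambda}$, for every $\lambda$, has an invertible Hessian.*

Let $G$ be a minimizer at which $I-\lambda\nabla^2H(G)$ has a kernel vector $e$ with $|e|_2=1$. Then $e=0$ for $t>T/2$. For $t<T/2$, with $\eta=W'(G)e$, we have
$$2\dot\eta+\beta'(W)\eta=e,\qquad2\dot e=\beta'(W)e+\beta''(W)U\eta,\qquad\eta(0)=0 .$$
So $e$ is determined by $e(0)$, and $1/\lambda$ is a simple isolated eigenvalue of $\nabla^2H(G)$.

Consequently, near $(\lambda,G)$ the pairs with singular Hessian form a smooth graph $\lambda=\Lambda(G)$, and $\Lambda'(G)e=-\lambda^2H'''(G)(e,e,e)$. At a minimizer this third derivative must vanish. Therefore every degenerate minimizer in this neighbourhood is a critical point of
$$\Psi(G)=G-\Lambda(G)\nabla H(G),$$
with $\Psi'(G)e=0$ and $\Psi(G)=g$. The map $\Psi$ is Fredholm of index zero, and countably many such neighbourhoods suffice. Smale's theorem proves the claim.

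*Step 2. For some $g$ in this dense set and some $\lambda$, the minimizer is not unique.*

Suppose the contrary. For such $g$, the minimizer $G_\lambda$ then depends continuously on $\lambda$. Since $H$ is onto $\mathbb R$, comparison with a fixed $G$ shows that $H(G_\lambda)\to\pm\infty$ as $\lambda\to\pm\infty$. Hence
$$E_g(r)=\tfrac12\operatorname{dist}(g,\{H=r\})^2$$
has a supporting line at every $r$, so it is convex. By density, $E_g$ is convex for every $g$.

The points of $\{H=r\}$ nearest to $g$ now minimize $\Phi_{g,\lambda}$ for $\lambda\in\partial E_g(r)$. By (5.3) there is at most one. It exists and depends continuously on $g$, because $\{H=r\}$ is weakly sequentially closed. By Asplund's theorem, every level set of $H$ is convex.

A smooth hypersurface which is a convex set lies in each of its tangent hyperplanes. Thus $\nabla H$ has a constant direction on $\{H=0\}$. By (5.2), $\beta'(W)=\beta'(0)$ on $(0,T/2)$ for every $W\in H^1$ vanishing at $0$ and $T/2$. Then $\beta$ is affine, a contradiction.

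*Step 3. Reduction to two minimizers and smooth data.*

Take $g$ and $\lambda$ from Step 2; necessarily $\lambda\ne0$. The minimizers $G_1,\dots,G_n$ are nondegenerate, and hence finite in number.

We allow $g$ and $\lambda$ to vary, and we replace $H(G)$ by $\int W(G)\,d\mu$, where $\mu$ is a probability measure close to $\delta_{T/2}$ in $(H^1)^*$. By the implicit function theorem, each $G_i$ continues as a nondegenerate local minimizer, with a smooth value $m_i(g,\lambda,\mu)$. By compactness of minimizing sequences, all global minimizers lie on these branches.

At the original parameters, the gradient of $m_i$ in $(g,\lambda)$ is $(g-G_i,-H(G_i))$. No three of these points are collinear, since the points $(G_i,H(G_i))$ lie on the paraboloid $\frac12|G-g|_2^2-\lambda r=\text{const}$.

If $n\ge3$, an exposed edge of their convex hull therefore contains exactly two of them, say the first two. It gives a direction in which $m_1$ and $m_2$ have equal derivatives, strictly smaller than those of the other $m_i$. By (5.3), $\partial_\lambda(m_1-m_2)\ne0$. We can thus move in this direction along the hypersurface $m_1=m_2$, and we reach parameters with exactly two global minimizers.

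Now approximate $g$ by a smooth function and $\mu$ by a density in $C_c^\infty(0,T)$, and adjust $\lambda$ so that $m_1=m_2$ again. Put $h=\lambda\mu$. Inequality (5.1) holds near the minimizers by nondegeneracy, at infinity by quadratic growth, and elsewhere by compactness of minimizing sequences. ∎

Write $W_i=W(g+U_i)$. The equation $U_i=\nabla\mathcal H(U_i)$ reads $2\dot U_i=\beta'(W_i)U_i-h$ with $U_i(T)=0$. So $U_i$ and $W_i$ are smooth, and $U_i=0$ near $T$.

We place these two trajectories in a narrow strip. Fix $\sigma_0\in(0,L-T)$ and $\vartheta\in C_c^\infty(\Omega)$ equal to $1$ on $[\sigma_0/2,\sigma_0+T]$. For small $\delta>0$ let
$$I=(\sigma_0-\delta,\sigma_0),\qquad\Sigma=\{(t,x)\in Q:\sigma\in I\}.$$
Choose $b,\theta\in C_c^\infty(I)$ such that $0\le b\le1$, $|b'|\le C/\delta$, $0\le\theta\le\frac12$, $\theta\not\equiv0$, and $b=1$ on $\operatorname{supp}\theta$. Then
$$v_i=\vartheta W_i,\qquad\xi_i=\beta(v_i),\qquad u_i=b(\sigma)U_i$$
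satisfy (3.1), with $s=W_2-W_1$ on $\Sigma$. Put $k_i=\frac12U_i\beta'(W_i)$ and $k=k_2-k_1$. For $z=y(u)-\bar y$ define

$$\mathcal J(u)=\tfrac12\|u\|^2-\int_\Sigma b\big(\tfrac12hR+\bar kP\big)=\tfrac12\|u\|^2+(q,z),\qquad q=\tfrac12\partial_-(bh)+\partial_+(b\bar k).\tag{5.4}$$

We shall verify the hypotheses of Lemma 3.2.

By Lemma 2.2, the integral over $\Sigma$ in (5.4) is Lipschitz in $u\in L^1(Q)$, with a constant $C_1$ independent of $\delta$. Also $\hat u$ is bounded uniformly in $\delta$. Fix $M\ge C_1+1$ larger than this bound. The constants below may depend on $M$ but not on $\delta$.

*Bounded controls.* Let $|u|\le M$. By Lemma 2.2, the state is regular and $|P|,|R|\le C$. On $\Sigma$ put
$$w=\bar v+R/2,\qquad V=u+(1-b)U_1,\qquad E=\beta(w+P/2)-\beta(w).$$
We have $\partial_+R=u-\bar u-\beta(y_t)+\bar\xi$ and $2\partial_+\bar v=g+\bar U-\bar\xi$. Hence $w=W(g+V-E)$ along almost every line $\sigma=\text{const}$.

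We also have $\min A=\frac12|U_i|_2^2-\int_0^ThW_i$ and
$$u^2=bV^2+(1-b)(V-U_1)^2-b(1-b)U_1^2.$$
Together these give the identity

$$\begin{aligned}\mathcal J(u)-J_0={}&\tfrac12\int_{Q\setminus\Sigma}u^2+\int_I\Big\{b\,(A(V)-\min A)+\tfrac{1-b}2|V-U_1|_2^2\Big\}d\sigma\\&+\int_Ib\Big\{\mathcal H(V)-\mathcal H(V-E)-\int_0^T\bar kP\,dt\Big\}d\sigma .\end{aligned}\tag{5.5}$$

Let $U_i$, $i=i(\sigma)$, be the minimizer nearest to $V$, with $i=1$ in case of a tie. Put $\rho=|V-U_i|_2$ and $\omega=\mathbf 1_{\{i=2\}}-\theta$, and set
$$D=\int_{Q\setminus\Sigma}u^2+\int_I\big(\rho^2+(1-b)\omega^2\big)d\sigma,\qquad\mathcal N=\sqrt D+\delta^{-1}\|z\|_\Sigma,$$
where $\|\cdot\|_\Sigma$ is the norm of $L^2(\Sigma)$. By (5.1), and since $\theta=0$ where $b<1$, the first line of (5.5) is at least $cD$.

Along each line, $\sup_t|w-W_i|\le C(\rho+|P|_2)$. Expanding $\mathcal H$ at $U_i$ and $\beta$ at $W_i$, we find
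$$\Big|\mathcal H(V)-\mathcal H(V-E)-\int_0^Tk_iP\,dt\Big|\le C(\rho+|P|_2)|P|_2 .$$
As $k_i-\bar k=\omega k$, it follows that

$$\mathcal J(u)-J_0\ge cD+\int_\Sigma b\,\omega kP-C\big(\sqrt D+\|P\|_\Sigma\big)\|P\|_\Sigma.\tag{5.6}$$

Let $\mathcal O$ stand for any function whose $L^2(\Sigma)$ norm is at most $C(\mathcal N+\|P\|_\Sigma)$. Since $W_i-\bar v=\omega s$, the equations for $w$ and $W_i$ give

$$R=2\omega s+\mathcal O,\qquad\partial_-P=\partial_+R=2\omega\dot s+\mathcal O.\tag{5.7}$$

Choose $\varphi\in C_c^\infty(0,T)$ with $\int_0^T\varphi s=1$, and put
$$X(\sigma)=b(\sigma)\int_0^T\varphi(t)z(t,t+\sigma)\,dt,\qquad Y=P-\dot sX .$$
Then $X\in H_0^1(I)$ and $\|X\|_\Sigma\le C\delta\mathcal N$. From $2z_x=P-R$ and (5.7),
$$X'=-b\omega+\mathcal O=-\omega+\mathcal O.$$
Since $\partial_-X=-2X'$, this gives $\partial_-Y=\mathcal O$.

The lines $x+t=\text{const}$ stay in $\Sigma$ for a time at most $\delta/2$. They enter either at $t=0$, where $Y=-\dot s(0)X$, or at $\sigma=\sigma_0$, where $Y=P$. In the region $\sigma>\sigma_0$ we have $\Box z+\beta(\bar v+z_t)-\beta(\bar v)=u$. The energy inequality there bounds the outgoing flux:
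$$\int_0^TP(t,t+\sigma_0)^2dt\le CD.$$
Integrating $\partial_-Y$ along these lines, we get $\|Y\|_\Sigma\le C\sqrt\delta\,\mathcal N+C\delta\|P\|_\Sigma$. For small $\delta$, therefore,

$$\|P\|_\Sigma+\|Y\|_\Sigma\le C\sqrt\delta\,\mathcal N.\tag{5.8}$$

In the middle term of (5.6) we may now replace $b\omega$ by $-X'$, with an error at most $C\sqrt\delta\,\mathcal N^2$. Write $P=\dot sX+Y$. The contribution of $\dot sX$ vanishes, because $\int_IXX'=0$. This cancellation is the reason for requiring exactly two minimizers. The contribution of $Y$ is
$$\tfrac12\int_\Sigma kY\,\partial_-X=-\tfrac12\int_\Sigma X\,\partial_-(kY)+\tfrac12k(0)\dot s(0)\int_IX^2,$$
which is at most $C\delta\mathcal N^2$ in absolute value. Hence, for small $\delta$,

$$\mathcal J(u)\ge J_0+\tfrac c2D-C\delta^{-3/2}\|z\|_\Sigma^2\qquad(|u|\le M).\tag{5.9}$$

For $u=\hat u$ we have $z=0$. If $D$ were zero too, (5.7) would give $\omega=0$, which is impossible where $\theta>0$. So $\frac12\|\hat u\|^2>J_0$.

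*Arbitrary controls.* Let $\tilde u$ be the truncation of $u$ at $\pm M$. Put $\tilde z=y(\tilde u)-\bar y$ and $e=\|u-\tilde u\|_{L^1(Q)}$. Since $\frac12u^2\ge\frac12\tilde u^2+M|u-\tilde u|$, the choice of $M$ gives
$$\mathcal J(u)\ge\mathcal J(\tilde u)+e.$$
Moreover $\mathcal J(\tilde u)-J_0\ge-C_2\delta$, because $|\Sigma|=T\delta$. If $e\ge C_2\delta$, we conclude that $\mathcal J(u)\ge J_0$.

If $e<C_2\delta$, we use the bound $\|z-\tilde z\|_\infty\le2e$ from Lemma 2.2. With (5.9) it gives
$$\mathcal J(u)\ge J_0+e-C\delta^{-1/2}e^2-C\delta^{-3/2}\|z\|^2\ge J_0-C\delta^{-3/2}\|z\|^2$$
for small $\delta$. This proves (3.3). From Lemmas 3.2 and 3.3 we obtain:

**THEOREM 5.2.** *Let $\Omega=(0,L)$ and $y_0=v_0=0$, and let $\beta\in C^\infty(\mathbb R)$ be nondecreasing and not affine. If $T<L$, there are $f\in C^\infty(\overline Q)$ and $\nu_0>0$ such that, for every $\nu\in(0,\nu_0)$, problem (P) has no solution for some $y_d\in C^\infty(\overline Q)$. For arbitrary $T$ the same is true with $f,y_d\in L^2(Q)$.*

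*Thus, on the string, the affine laws are the only smooth nondecreasing laws for which (P) is always solvable.*

**EXAMPLE.** The theorem applies to the equation $y_{tt}-y_{xx}+y_t^3=f+u$.

## 6. THE QUADRATIC PROBLEM IN ARBITRARY DIMENSION

When $N\ge2$, the equation no longer reduces to ordinary differential equations on characteristics, and we use quadratic identities instead. We assume that $\beta$ is nondecreasing and Lipschitz with constant $\ell>0$, and that for some $r_0$

$$\beta(r_0+r)=\beta(r_0)+\ell r^+\quad\text{for small }|r|.\tag{6.1}$$

Take $x_*\in\Omega$, $\lambda=T/15$ and a small $\mu>0$, and substitute $y=\lambda\mu\,\tilde y(t/\lambda,(x-x_*)/\lambda)$. This replaces $\beta(r)$ by $\lambda\mu^{-1}\beta(\mu r)$, $\ell$ by $\lambda\ell$, and $\nu$ by $\nu\lambda^{-4}$. We also move the constant $\beta(r_0)$ into $f$. If the original $T$ is small enough, we may therefore assume
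$$T=15,\qquad\{|x|\le17\}\subset\Omega,\qquad\beta(r_0+r)=\ell r^+\ \text{ for }|r|\le2,\qquad\ell\le\ell_0 .$$
The number $\ell_0\le1/15$ and a parameter $\delta\le1/6$ will be fixed in Lemma 6.2. They depend only on $N$.

*The weights.* Let $\Gamma=1$ on $(-\infty,0]$ and $\Gamma=0$ on $[1,\infty)$. On $(0,1)$ let
$$\Gamma(r)=\Big(1+\exp\big(\tfrac1{1-r}-\tfrac1r\big)\Big)^{-1},\quad\text{so that}\quad-\Gamma'=\Gamma(1-\Gamma)\big(r^{-2}+(1-r)^{-2}\big).$$
Fix a smooth function $\varsigma\ge2$ with $0\le\varsigma'\le1$ and $\varsigma(r)=r$ for $r\ge3$. Put
$$\tau=\frac{t-(1-\delta)\varsigma(x_1)}\delta-4,\qquad\gamma=\Gamma\big(t+\sqrt{1+|x|^2}-14\big)\,\Gamma(\tau),\qquad\phi=\frac{2\gamma}t .$$
Then $-\gamma_t\ge|\nabla\gamma|$, and $\gamma=0$ for $t\ge14$ or $|x|\ge15$. For $t\le1$ we have $\Gamma(\tau)=1$. In that range $\gamma$ does not depend on $\delta$, and $|\nabla_{t,x}\gamma|^2\le C\gamma(1-\gamma)$. We also put
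$$\kappa_0=-\partial_+\phi-\tfrac12\phi^2=\frac{2\gamma(1-\gamma)}{t^2}-\frac{2\partial_+\gamma}t\ge0 .$$

Consider the tube $\mathcal T=\{|\sigma|<\delta/2,\ |x'|<1\}$. In it, $\tau\le t-4-(1-\delta)\sigma/\delta$, with equality when $x_1\ge3$. It follows that $\gamma=\Gamma(\tau)$ in $\mathcal T$, that $\tau<0$ there for $t\le3$, and that

$$3<t<6,\quad\partial_+\tau=1,\quad\partial_-\tau\ge1/\delta,\quad\kappa_0\le|\Gamma'(\tau)|\qquad\text{in }\mathcal T\cap\{0<\tau<1\}.\tag{6.2}$$

In $\mathcal T$ define $a_0=0$ for $\tau\le0$. For $\tau>0$ define
$$a_0=\frac1{1+\sqrt{1+1/k}},\qquad k=\frac{1-\Gamma(\tau)}\ell\Big(\frac1t+\frac1{\tau^2}+\frac1{(1-\tau)^2}\Big).$$
The function $a_0$ is smooth, since $\sqrt k$ is flat at $\tau=0$ and $1/k$ is smooth, with a double zero, at $\tau=1$. Moreover $0\le a_0\le\frac12$ and $1-2a_0=a_0^2/k$ for $\tau>0$.

Take a smooth function $b(\sigma,x')$ with values in $[0,1]$, compactly supported in the cross-section of $\mathcal T$ and equal to $1$ on a nonempty open set $O$. Put
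$$a=ba_0,\qquad m=\frac\phi{1-2a},\qquad\kappa=m\ell a^2,$$
with $a=0$ outside $\mathcal T$ and $m=0$ where $\gamma=0$. These functions are smooth for $t>0$, because $\Gamma$ is flat at $1$ while $1-2a\ge c(1-\tau)^2$ near $\tau=1$. In $\mathcal T\cap\{0<\tau<1\}$ we have $\kappa_0=\ell\phi k$. Hence

$$m\ge\phi,\qquad0\le\kappa\le\kappa_0,\qquad\kappa=\kappa_0\ \text{ where }b=1,\qquad a=0\ \text{ for }t\le3.\tag{6.3}$$

Call a pair $(z,\zeta)\in\mathcal E\times L^2(Q)$ *admissible* if
$$z(0)=z_t(0)=0,\qquad G:=\Box z\in L^2(Q),\qquad\|G\|\le1,\qquad|\zeta|\le|z_t|\ \text{ for }t<1 .$$
The first lemma deals with the singularity of $\phi$ at $t=0$.

**LEMMA 6.1.** *There are $t_0\in(0,\frac14]$ and $C$, depending only on $N$, such that for every admissible pair, with $Q_0=(0,t_0)\times\Omega$,*
$$\int_{Q_0}\Big(P^2+\frac{((|P|-2)^+)^2}t\Big)\le CD,$$
*where*
$$D=\int_{Q_0}\Big(\big(G+\zeta-\tfrac{\gamma R}t\big)^2+\gamma\zeta^2+\frac{\gamma(1-\gamma)R^2+\gamma|Z|^2}{t^2}+z^2\Big).$$

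**PROOF.** Space-time norms are taken over $0<t<t_0$, and the constants do not depend on $t_0$ until it is fixed. Put $\mathcal M=\sqrt D+\|P\|$.

Extend $z$ by zero outside $\Omega$. Hardy's inequality along the lines of $\partial_+$ gives $\|z/t\|\le2\|P\|$. For any energy solution $\varphi$ with zero Cauchy data, the energy estimate and Hardy's inequality give

$$\|t^{-1}\nabla_{t,x}\varphi\|\le2\|\Box\varphi\|.\tag{6.4}$$

The commutator
$$\Box(\gamma z)-\gamma G=R\,\partial_+\gamma+P\,\partial_-\gamma-2Z\cdot\nabla'\gamma+z\Box\gamma$$
has norm at most $C\mathcal M$. Write $z=z^i+z^o$, with $z^i=\gamma z$. Since $|\zeta|\le|z_t|$, we get $\|\Box z^o\|\le C\mathcal M+\|z_t^o\|$. By (6.4), therefore, $\|\Box z^o\|\le C\mathcal M$. For $z^i$, the definition of $D$ gives
$$\|\Box z^i-t^{-1}\partial_-z^i\|+\|t^{-1}\nabla'z^i\|\le C\mathcal M .$$

Let $\Lambda$ be the Fourier multiplier on $\mathbb R^N$ with symbol $\mathrm i\operatorname{sgn}(\eta_1)|\eta|$. It is skew-adjoint, $\Lambda^2=\Delta$, and $\|(\Lambda-\partial_{x_1})\varphi\|\le\|\nabla'\varphi\|$. Hence $r=(\partial_t-\Lambda)z^i$ satisfies
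$$(\partial_t+\Lambda)r=\Box z^i=r/t+F_1,\qquad\|F_1\|\le C\mathcal M.$$
Equivalently, $\partial_t(e^{t\Lambda}r/t)=e^{t\Lambda}F_1/t$. We integrate from $t$ to $t_0$ and use the dual Hardy inequality. The result is
$$\Box z^i=e^{-t\Lambda}\rho+F_2,\qquad\|F_2\|\le C\mathcal M,\qquad\rho=e^{t_0\Lambda}r(t_0)/t_0 .$$

Split $z^i=z^a+z^b$, where both terms have zero Cauchy data, $\Box z^a=F_2$ and $\Box z^b=e^{-t\Lambda}\rho$. Put $p=(\partial_t+\Lambda)z^b$. Direct integration gives

$$(\partial_t-\Lambda)z^b=te^{-t\Lambda}\rho,\qquad\hat p(t,\eta)=\frac{\sin t|\eta|}{|\eta|}\hat\rho(\eta).\tag{6.5}$$

Since $P-p=\partial_+z^o+(\partial_t+\Lambda)z^a+(\partial_{x_1}-\Lambda)z^i$, we have

$$\|(P-p)/t\|\le C\mathcal M.\tag{6.6}$$

Test the first equation in (6.5), frequency by frequency, against $\varphi(t/t_0)e^{t\Lambda}$, where $\varphi\ge0$ is a fixed bump function on $(0,1)$. This gives
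$$|\hat\rho(\eta)|\le Ct_0^{-3/2}(t_0^{-1}+|\eta|)\,\|\hat z^b(\cdot,\eta)\|_{L^2(0,t_0)}.$$
The second equation in (6.5) then yields

$$|\hat p(t,\eta)|\le Ct_0^{-3/2}\|\hat z^b(\cdot,\eta)\|_{L^2(0,t_0)}.\tag{6.7}$$

Now $\|z^b\|\le\|z\|+\|z^a\|\le\sqrt D+Ct_0^2\mathcal M$. From (6.6) and (6.7),
$$\|P\|\le Ct_0^{-1}\sqrt D+Ct_0\mathcal M .$$
We fix $t_0$ so small that this implies $\mathcal M\le C\sqrt D$.

For each $t<t_0$, estimate (6.7) now gives
$$\|p(t)\|_{L^2}+\|\nabla'p(t)\|_{L^2}\le C\sqrt D.$$
Since $\|G\|\le1$, we also have $\|\rho\|_{L^2}\le C$. By (6.5), it follows that $\|p(t)\|_{L^2}\le Ct$ and $\|\partial_{x_1}p(t)\|_{L^2}\le C$. The Gagliardo–Nirenberg inequality, optimized over diagonal changes of variables of determinant one, gives
$$\int_{\mathbb R^N}|p(t)|^{2+2/N}\le C\|p(t)\|_{L^2}^{1+2/N}\prod_{j=1}^N\|\partial_{x_j}p(t)\|_{L^2}^{1/N}\le Ct^{1/N}D .$$
Finally, $((|P|-2)^+)^2\le2|P-p|^2+2|p|^{2+2/N}$. Divide by $t$, integrate, and use (6.6). ∎

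**LEMMA 6.2.** *One can choose $\delta$ and $\ell_0$, depending only on $N$, with the following property. For each $\ell\le\ell_0$ there is $K$ such that every admissible pair satisfies*

$$\int\Big(\tfrac12(G+\zeta)^2-m\zeta\big(z_t-\tfrac\zeta\ell\big)\Big)+\int_{\{t<1\}}\phi|\zeta|\ \ge\ -K\|z\|^2.\tag{6.8}$$

**PROOF.** The constants $C$ depend only on $N$, while $K$ may also depend on $\delta$, $\ell$ and $b$.

Fix a smooth function $\psi_0(t)$ with values in $[0,16]$, vanishing near $0$ and equal to $16-t$ on $[t_0,15]$. Define
$$\psi=\delta\gamma\psi_0,\qquad\chi=-\tfrac14\phi\psi-\tfrac14\ell a(\phi-\psi)-\tfrac12\kappa .$$
Then $\chi\in C_c^\infty(Q)$. For small $\delta$ we have $\psi\le\phi$ and $|\chi|\le m$. We use the multiplier
$$\pi=\tfrac12\phi R+\tfrac12\psi P+\chi z,$$
and we put
$$\pi_1=\pi-\phi z_t=\tfrac12(\psi-\phi)P+\chi z,\qquad F=G+\zeta-\pi,\qquad e=\zeta-\ell az_t .$$
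Since $\phi=m(1-2a)$ and $\kappa=m\ell a^2$, the first integrand in (6.8) equals

$$\tfrac12F^2+\tfrac m\ell e^2+\pi_1e+\Big[\pi G-\tfrac12\pi^2+\ell a\pi_1z_t-\kappa z_t^2\Big].\tag{6.9}$$

For a function $g$, introduce the quadratic forms
$$\begin{aligned}A_R[g]&=-R^2\partial_+g-|Z|^2\partial_-g+2R\,Z\cdot\nabla'g,\\A_P[g]&=-P^2\partial_-g-|Z|^2\partial_+g+2P\,Z\cdot\nabla'g .\end{aligned}$$
Both are nonnegative when $-g_t\ge|\nabla g|$. Integration by parts gives
$$\int\phi RG=\tfrac12\int A_R[\phi],\qquad\int\psi PG=\tfrac12\int A_P[\psi],$$
$$\int\chi zG=\int\big(\chi(|Z|^2-RP)+\tfrac12z^2\Box\chi\big).$$
These identities are justified by mollifying in $x$. In the first one, the boundary term at $t=\varepsilon$ is at most $C\int_0^\varepsilon\!\int_\Omega G^2$, which tends to zero.

The terms in the bracket of (6.9) which contain $z\nabla_{t,x}z$ have coefficients in $C_c^\infty(Q)$. Their integrals are therefore bounded by $K\|z\|^2$. The terms in $RP$ cancel, by the choice of $\chi$. So the integral of the bracket is at least $\int\mathcal B-K\|z\|^2$, where

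$$\begin{aligned}4\mathcal B={}&\Big\{\tfrac2tA_R[\gamma]+\delta\psi_0A_P[\gamma]+\tfrac{2\gamma(1-\gamma)}{t^2}R^2-\kappa(R^2+P^2+2|Z|^2)\Big\}\\&+\Big(\tfrac{2\gamma}{t^2}-\phi\psi\Big)|Z|^2-\tfrac12\psi^2P^2-\big(\delta\gamma\psi_0'+\ell a(\phi-\psi)\big)(P^2+|Z|^2).\end{aligned}$$

The expression in braces is nonnegative. This is clear where $\kappa=0$. Elsewhere (6.2) applies and $\nabla'\gamma=0$. The form is then diagonal, and the coefficients of $R^2$, $P^2$ and $|Z|^2$ are at least
$$\kappa_0-\kappa,\qquad|\Gamma'|-\kappa,\qquad\frac{|\Gamma'|}{3\delta}-2\kappa .$$
All three are nonnegative.

For the other terms we use $\phi\psi\le C\delta\gamma/t^2$, $\psi^2\le C\delta^2\gamma$ and $a\phi\le\gamma$. If $\delta$ is small and $\ell\le\delta t_0/16$, we obtain

$$\mathcal B\ge\tfrac\delta8\gamma P^2\quad(t\ge t_0),\qquad\mathcal B\ge\frac{\gamma(1-\gamma)R^2+\gamma|Z|^2}{4t^2}-C\delta P^2\quad(t<t_0).\tag{6.10}$$

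It remains to absorb $\pi_1e$. We have $|\chi ze|\le\frac m{3\ell}e^2+Kz^2$. For $t\ge t_0$,
$$\tfrac12\phi|Pe|\le\tfrac m{3\ell}e^2+\ell\phi P^2\le\tfrac m{3\ell}e^2+\tfrac\delta8\gamma P^2 .$$
For $t<t_0$ we have $e=\zeta$ and $m=\phi$. Here we use the last integral on the left of (6.8):
$$\tfrac12\phi|P\zeta|-\phi|\zeta|\le\tfrac m{3\ell}e^2+\ell\phi\,((|P|-2)^+)^2 .$$
In this region the remaining third of $me^2/\ell$ is at least $\gamma\zeta^2$, and
$$\tfrac12F^2\ge\tfrac14(G+\zeta-\gamma R/t)^2-C\delta P^2-Kz^2 .$$
By (6.10) and Lemma 6.1, the left side of (6.8) is at least $\big(\frac14-C(\delta+\ell)\big)D-K\|z\|^2$. We take $\delta$ small and $\ell_0=\delta t_0/16$. ∎

*The two phases.* Take a nonzero function $s_0\ge0$ in $C_c^\infty(O)$, and let $s$ solve
$$2\partial_+s=(\phi-\ell a)s,\qquad s=t\,s_0(\sigma,x')\ \text{ for }t\le3 .$$
This function is smooth and nonnegative, and it is supported where $b=1$. We choose $s_0$ so small that $s\le1$.

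Let $c(t)$ be smooth with values in $[0,1]$, equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. Let $\vartheta\in C_c^\infty(\Omega;[0,1])$ equal $1$ for $|x|\le16$. Put $\theta=\frac12$ and
$$v_1=(r_0-c)\vartheta-(1-a)s,\qquad v_2=(r_0-c)\vartheta+as,$$
$$\xi_i=\beta(v_i),\qquad u_1=-m(1-a)s,\qquad u_2=-mas .$$
The controls $u_i$ are smooth up to $t=0$. Since $ac=0$, we have $\xi_2-\xi_1=\ell as$. Also $u_2-u_1=\phi s$, so (3.1) holds. Further,
$$\bar u=-\tfrac12ms,\qquad\beta(\bar v)-\bar\xi=-\tfrac12\ell as,\qquad\bar\xi=\tfrac12\ell as\ \text{ on }\operatorname{supp}m .$$
By (6.3), $\partial_+(\phi s^2)=\big(\frac12\phi^2-m\ell a(1-a)\big)s^2$. As $\phi s^2$ vanishes at $t=0$ and $t=T$, we get

$$J_0=\int\big(\tfrac12\bar u^2+\tfrac18\phi^2s^2\big)=\int\big(\tfrac12\bar u^2+\tfrac14m\ell a(1-a)s^2\big).\tag{6.11}$$

Now let $u$ be any control, with state $y$. Put $z=y-\bar y$, $\xi=\beta(y_t)$ and $\zeta=\xi-\bar\xi$, so that $u=\bar u+G+\zeta$. Since $\beta(r_0-c)=0$, monotonicity and the Lipschitz bound give
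$$S:=\xi\,(y_t-r_0+c-\xi/\ell)\ge0 .$$
For $t<1$ we even have $S\ge|\xi|$, because $\beta$ vanishes on $[r_0-2,r_0]$. Thus $mS\ge\phi|\zeta|$ there. Expanding the product, we find
$$mS=-\tfrac14m\ell a(1-a)s^2+m\bar\xi z_t+\bar u\zeta+m\zeta(z_t-\zeta/\ell).$$
We use this to eliminate $\bar u\zeta$ from $\frac12u^2$. With (6.11) and the smooth function $q=-\Box\bar u-\partial_t(m\bar\xi)$, the result is

$$\tfrac12\|u\|^2+(q,z)=J_0+\int\Big(\tfrac12(G+\zeta)^2-m\zeta\big(z_t-\tfrac\zeta\ell\big)+mS\Big).\tag{6.12}$$

For $u=\hat u$ we have $z=0$ and $\zeta=-\frac12\ell as\not\equiv0$. Hence (6.12) gives $\frac12\|\hat u\|^2>J_0$.

Both $\hat u$ and $q$ are linear in $s_0$, and $J_0$ is quadratic. Decreasing $s_0$, we arrange that
$$\|\hat u\|\le\tfrac14,\qquad J_0+\tfrac14\|q\|^2\le\tfrac1{32}.$$
If $\|u\|>\frac14$, inequality (3.3) is then immediate for $K\ge1$.

If $\|u\|\le\frac14$, then (2.1) gives $\|G\|\le(1+15\ell)\|u-\hat u\|\le1$. For $t<1$ we have $\bar\xi=\beta(\bar v)$, and so $|\zeta|\le\ell|z_t|$. The pair $(z,\zeta)$ is therefore admissible, and (3.3) follows from (6.12) and Lemma 6.2.

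Returning to the original variables, we conclude from Lemmas 3.2 and 3.3:

**THEOREM 6.3.** *Let $N\ge1$, and let $\beta$ be nondecreasing, Lipschitz with constant $\ell>0$, and satisfy (6.1). For every sufficiently small $T$ there are $v_0\in C_c^\infty(\Omega)$, a Lipschitz function $f$ and $\nu_0>0$ with the following property. For every $\nu\in(0,\nu_0)$, problem (P) with $y_0=0$ has no solution for some $y_d\in C^\infty(\overline Q)$. For arbitrary $T$ the same is true with $f,y_d\in L^2(Q)$.*

Changing $y$ into $-y$ gives the same result with $\min(r,0)$ in place of $r^+$ in (6.1).

**EXAMPLE 1.** For $\beta(r)=r^+$ we have $\bar\xi=\frac12\ell as$ everywhere. All the data are then $C^\infty$ when $T$ is small.

**EXAMPLE 2.** The theorem covers the Yosida approximation $\max(-1,\min(1,r/\varepsilon))$ of dry friction, and that of a unilateral constraint on the velocity. So replacing the variational inequality by its Yosida approximation does not guarantee an optimal control in $L^2(Q)$.

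**REMARK.** Every continuous nondecreasing function is a locally uniform limit of piecewise linear functions whose slopes alternate between $0$ and one large value. The laws covered by Theorem 6.3 are therefore dense among the continuous damping laws.
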